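\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Light tails: the extreme Gibbs principle in relative entropy and near log-concavity of convolution powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_1^n$ be the sum of $n$ i.i.d. nonnegative variables $X_i$. Their density is bounded and positive on a half line, and their moment generating function is finite near $0$ and blows up at the right end of its domain. We prove that the law of $X_1$ given $(S_1^n/n=a_n)$ approaches the tilted law in relative entropy, for every sequence $a_n\to\infty$, if and only if some convolution power of the density is log-concave near infinity up to a bounded factor. The same condition is necessary and sufficient for the saddlepoint approximation to hold uniformly in the upper tail. It already follows if, for a single sample size, the conditional law is contiguous to the tilted one as the level grows. It also follows if the variation distance at high levels is at most $c/n$ for large $n$, with $c<1$; the constant $1$ is sharp. For atomless laws whose tilts have bounded skewness, a parallel characterization is proved for the event $(S_1^n/n\ge a_n)$, with tails in place of densities.
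\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a nonnegative unbounded random variable $X$ with density $p$ and moment generating function $\phi$, and put $S_1^n:=X_1+\dots+X_n$. The Gibbs conditional principle says that, given $(S_1^n/n=a)$, the variable $X_1$ approximately follows the tilted law $\Pi^a$ with density
\[
\pi^a(x):=\frac{e^{tx}}{\phi(t)}\,p(x),
\]
where $t$ is chosen so that $\Pi^a$ has mean $a$. For a fixed level $a$ this is classical; under $(S_1^n/n\ge a)$, Csisz\'ar \cite{Cs} proved it in relative entropy without any regularity of the law. In this paper we ask for which laws the principle survives extreme deviations, where $a=a_n$ tends to infinity at an arbitrary speed.

Broniatowski and Cao \cite{BC} obtain the approximation in variation norm for $p=ce^{-(g-q)}$, where $g$ is eventually convex, $g'$ has a smooth regular or rapid variation and $q$ is small, under a growth condition on $a_n$. Their study is continued in \cite{BBC}. Diaconis and Freedman \cite{DF} had proved a result uniform in the level, assuming uniform bounds on the moments and characteristic functions of the standardized tilted laws. A companion question is whether the saddlepoint approximation of Daniels \cite{Da} to the density of $S_1^n$ is uniform in the tail. Jensen \cite[Chapter 6]{Je} shows that it is for log-concave and related densities. Log-concavity also appears in the recent works \cite{CF}, on conditioning non-identically distributed variables, and \cite{Ka}, on saddlepoint approximation in high dimension. All these conditions are sufficient ones, and we know of no converse.

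We show that log-concavity is, in a precise sense, necessary. Assume that $p$ is bounded and positive on a half line, and that $\phi$ is finite near $0$ and blows up at the right end of its domain. Write $K$ for relative entropy. Then
\[
K\big(\mathcal L(X_1\mid S_1^n/n=a_n),\,\Pi^{a_n}\big)\longrightarrow0\qquad\text{for every sequence }a_n\to\infty
\]
if and only if, for some integer $N$ and some convex function $G$,
\begin{equation}\label{LC}
p^{*N}(x)=\exp\big(-G(x)+O(1)\big)\qquad\text{as }x\to\infty .
\end{equation}
Condition (\ref{LC}) is also equivalent to the uniform saddlepoint approximation in the upper tail, and to hypotheses of Diaconis--Freedman type at high levels. Moreover the principle improves itself. If for a single $n\ge2$ the conditional law is merely contiguous to $\Pi^a$ as $a\to\infty$, then for all large $n$, at all high levels, any $k\le n/2$ summands are within relative entropy $Ck^2/n^2$ of an i.i.d. tilted sample.

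That (\ref{LC}) is sufficient follows from the methods of \cite{DF,Je}; the converses are the new part. Their main step runs as follows. If both halves of a conditioned sample of size $2k$ look like tilted samples, then the value of the tilted density of $S_1^{2k}$ at the conditioning point is, up to a constant factor, a value that the tilted density of $S_1^k$ takes with probability bounded below. Only boundedly many orders of magnitude can have this property. A continuous density cannot skip an order of magnitude, so its logarithm has bounded local oscillation.

Section 2 contains the notation and hypotheses. Section 3 collects properties of the tilted family and an Edgeworth expansion. Section 4 proves the characterization, and a converse in variation norm which assumes a rate of convergence. Section 5 treats the event $(S_1^n/n\ge a_n)$ for atomless laws whose tilts have bounded skewness. Two lemmas are proved in the Appendix.

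\section{Notation and hypotheses}

The following hypothesis is in force throughout.
\begin{itemize}
\item[(H)] $X\ge0$ is unbounded and has no atoms, $t^+:=\sup\{t:\phi(t)<\infty\}$ is positive, and $\phi(t)\to\infty$ as $t\uparrow t^+$.
\end{itemize}
The last requirement is automatic if $t^+=\infty$. Under (H) the tilted mass of any bounded set tends to $0$ as $t\uparrow t^+$. Hence every $a\ge a_0:=EX$ is the mean of a unique tilted law $\Pi^a$. Let $t(a)\ge0$ be its parameter, $s(a)$ its standard deviation and $\gamma(a)$ its skewness (third standardized moment). We write $\PP^a$ and $\EE^a$ for i.i.d. sampling from $\Pi^a$, and
\[
\bar X_n:=S_1^n/n,\qquad T_n:=(S_1^n-na)/s(a),\qquad \chi_a(\xi):=\EE^ae^{i\xi T_1}.
\]
Constants $c,C$ never depend on the level $a$, and $u\asymp v$ means $cv\le u\le Cv$. The variation distance is $\|Q-Q'\|:=\sup_B|Q(B)-Q'(B)|$. We shall often use
\begin{equation}\label{ent}
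Q(B)\log\frac1{Q'(B)}\le K(Q,Q')+\log2 .
\end{equation}
A family $Q_a$ is \emph{contiguous} to $\Pi^a$ if for every $\varepsilon>0$ there is $\eta>0$ such that, for all large $a$, $\Pi^a(B)\le\eta$ implies $Q_a(B)\le\varepsilon$. By (\ref{ent}) this holds when $K(Q_a,\Pi^a)$ is bounded.

Let $I(x):=\sup_t(tx-\log\phi(t))$. On $[a_0,\infty)$,
\[
I'=t,\qquad t'=1/s^2,\qquad s'=\gamma/2 .
\]
The rate function of $\Pi^a$ is $D(x,a):=I(x)-t(a)x+\log\phi(t(a))$. It is convex in $x$ and has its minimum $0$ at $a$. For $b\ge a_0$,
\[
D(b,a)=K(\Pi^b,\Pi^a)=\int_a^b(t(x)-t(a))\,dx .
\]
Chernoff's inequality bounds $\PP^a(\bar X_n\ge x)$ for $x\ge a$, and $\PP^a(\bar X_n\le x)$ for $x\le a$, by $e^{-nD(x,a)}$. Therefore
\begin{equation}\label{cher}
\PP^a\big(D(\bar X_n,a)>u\big)\le2e^{-nu},\qquad u\ge0 .
\end{equation}

For point conditions we also assume the following.
\begin{itemize}
\item[(D)] $X$ has a bounded density $p$, which is a.e. positive on some half line.
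\end{itemize}
Then $p_n:=p^{*n}$ is bounded, continuous and eventually positive for $n\ge2$. Under $\PP^a$ the sum $S_1^n$ has density $f_n^a(y):=e^{t(a)y}p_n(y)/\phi(t(a))^n$. Let $P^k_{n,a}$ be the law of $(X_1,\dots,X_k)$ given $(\bar X_n=a)$. Its density with respect to $(\Pi^a)^{\otimes k}$ is
\begin{equation}\label{ratio}
r^k_{n,a}(x_1,\dots,x_k)=\frac{f^a_{n-k}(na-x_1-\dots-x_k)}{f_n^a(na)} .
\end{equation}
The index $k$ is omitted when $k=1$. Finally put
\[
h_n(a):=s(a)\,e^{nI(a)}\,p_n(na).
\]
The saddlepoint approximation is the statement $h_n(a)\approx(2\pi n)^{-1/2}$. For $a,b\ge a_0$,
\begin{equation}\label{fh}
f_n^a(nb)=e^{-nD(b,a)}\,\frac{h_n(b)}{s(b)} .
\end{equation}

A function $u$ is called \emph{nearly log-concave} if, on some half line $[x_1,\infty)$, there is a convex $G$ such that $\log u+G$ is bounded.

\begin{ex}
The densities considered in \cite{BC,BBC} are nearly log-concave.
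\end{ex}

\begin{ex}
Let $p(x)=ce^{-x}(1+x)^{\alpha-1}$ on $[0,\infty)$, with $\alpha>0$. Then $p_N(x)\asymp e^{-x}x^{N\alpha-1}$ at infinity, which is nearly log-concave exactly when $N\alpha\ge1$. So the least $N$ in (\ref{LC}) can be any positive integer.
\end{ex}

\section{The tilted family and an Edgeworth expansion}

\subsection{Bounded skewness}

We measure the distance between levels with the Fisher metric
\[
\rho(a,b):=\Big|\int_a^b\frac{dx}{s(x)}\Big|,\qquad a,b\ge a_0,
\]
and set $\rho=\infty$ if an argument is below $a_0$. If an event $A$ depends on $X_1,\dots,X_n$, the derivative of $a\mapsto\PP^a(A)$ is $\EE^a[T_n1_A]/s(a)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{hell}
\big|\sqrt{\PP^a(A)}-\sqrt{\PP^b(A)}\big|\le\tfrac12\sqrt n\,\rho(a,b).
\end{equation}
Take $A=(X_1\le x)$ with $\PP^a(A)\ge1/4$ and let $b\to\infty$. This shows that $\int_a^\infty dx/s\ge1$ for every $a$, so the integral diverges. Consequently \emph{all levels within a fixed $\rho$-distance of $a$ tend to infinity with $a$}. We use this without further mention.

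Consider the condition
\begin{itemize}
\item[(S)] $\gamma$ is bounded on $[a_0,\infty)$.
\end{itemize}
Under (S) we fix $\kappa\ge1$ with $|s'|\le\kappa$. Condition (S) is self-concordance in the sense of \cite{NN}, and the next lemma, proved in the Appendix, contains estimates of a kind familiar in that theory.

\begin{lem}\label{geo}
Assume (S).
\begin{itemize}
\item[(a)] If $\rho(a,b)\le R$, then $s(b)/s(a)$, $|b-a|/s(a)$, $|t(b)-t(a)|s(a)$ and $D(b,a)$ are bounded by a constant $C_R$.
\item[(b)] For $a,b\ge a_0$ we have $s(a)/s(b)\le\exp(1+\kappa^2D(b,a))$.
\item[(c)] For large $a$ we have $t(a)s(a)\ge1/(2\kappa)$ and $\EE^ae^{c|T_1|}\le C$, and $|b-a|\le s(a)/(2\kappa)$ implies $\rho(a,b)\le1$.
\item[(d)] For each $n\ge1$, $\lim_{R\to\infty}\limsup_{a\to\infty}\PP^a(\rho(\bar X_n,a)>R)=0$.
\item[(e)] If $\psi$ is Lipschitz for $\rho$ on a half line, then $e^{-nI-\psi}$ is nearly log-concave for all large $n$.
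\end{itemize}
\end{lem}

A log-concave law puts mass at least $1/e$ on each side of its mean, by Gr\"unbaum's inequality (see \cite{LV}). Our criterion for (S) goes in the opposite direction.

\begin{lem}\label{bal}
Suppose that for some $n\ge1$ and $\delta>0$, both $\PP^a(\bar X_n\ge a)$ and $\PP^a(\bar X_n\le a)$ are at least $\delta$ for all large $a$. Then (S) holds.
\end{lem}

\begin{proof}
Replacing $X$ by $S_1^n$ divides the skewness by $\sqrt n$, so we may take $n=1$. Choose $b_-<a<b_+$ with $\Pi^a[0,b_-]=\Pi^a[b_+,\infty)=\delta/2$. By Chebyshev's inequality, $|b_\pm-a|\le w:=s(a)\sqrt{2/\delta}$. Both points tend to infinity with $a$, so the hypothesis applies to them and gives $\|\Pi^{b_\pm}-\Pi^a\|\ge\delta/2$. By Pinsker's inequality,
\[
(t(b_\pm)-t(a))(b_\pm-a)=D(b_\pm,a)+D(a,b_\pm)\ge\delta^2 .
\]
Thus, for $|\lambda|\le\delta^2/w$, the tilted law with parameter $t(a)+\lambda$ has its mean in $[b_-,b_+]$. On this range the derivative of $\lambda\mapsto\log\EE^ae^{\lambda(X_1-a)}$ is at most $w$ in absolute value. Hence $\EE^a\exp(\delta^2|X_1-a|/w)\le2e$, which bounds $\gamma(a)$ for large $a$. On compact sets $\gamma$ is continuous.
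\end{proof}

\subsection{An Edgeworth expansion uniform in the level}

The following condition is a version, for high levels, of the hypotheses of \cite{DF}.
\begin{itemize}
\item[(U)] (S) holds, and $\limsup_{a\to\infty}\int|\chi_a(\xi)|^N d\xi<\infty$ for some integer $N$.
\end{itemize}

\begin{lem}\label{edge}
Assume (D) and (U). There are $n_0$, $a_1$ and a bounded function $\beta$ such that, uniformly in $n\ge n_0$, $a\ge a_1$ and $u\in\mathbb R$,
\begin{align}
\sqrt{2\pi n}\,s(a)f_n^a(na+s(a)u)&=1+O\Big(\frac{1+u^2}n\Big),\label{e1}\\
\sqrt{2\pi n}\,s(a)f_n^a(na+s(a)u)&=1+\frac{\beta(a)-u^2-\gamma(a)u}{2n}+O\Big(\frac{1+|u|^3}{n^{3/2}}\Big).\label{e2}
\end{align}
\end{lem}

The proof is in the Appendix.

\section{The Gibbs principle under extreme point conditions}

\subsection{The characterization}

\begin{thm}\label{main}
Assume (H) and (D). The following statements are equivalent.
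\begin{itemize}
\item[(i)] $p_N$ is nearly log-concave for some $N\ge1$.
\item[(ii)] $K(P_{n,a_n},\Pi^{a_n})\to0$ for every sequence $a_n\to\infty$.
\item[(iii)] For some $n\ge2$, $P_{n,a}$ is contiguous to $\Pi^a$ as $a\to\infty$.
\item[(iv)] There are $C,n_0,a_1$ such that, for $n\ge n_0$, $k\le n/2$ and $a\ge a_1$,
\[
K\big(P^k_{n,a},(\Pi^a)^{\otimes k}\big)\le Ck^2/n^2 .
\]
\item[(v)] For some $n\ge2$, $h_n\asymp1$ on a half line.
\item[(vi)] There are $C,n_0,a_1$ such that $|\sqrt{2\pi n}\,h_n(a)-1|\le C/n$ for $n\ge n_0$ and $a\ge a_1$.
\item[(vii)] Condition (U) holds.
\end{itemize}
\end{thm}

In Section 4.2 we prove (i)$\Rightarrow$(vii)$\Rightarrow$(iv)$\Rightarrow$(ii)$\Rightarrow$(iii) and (vii)$\Rightarrow$(vi). The implication (vi)$\Rightarrow$(v) is trivial. Section 4.3 proves (iii)$\Rightarrow$(v), and Section 4.4 proves (v)$\Rightarrow$(vii)$\Rightarrow$(i).

\begin{rem}
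By (iv) and Pinsker's inequality, no growth condition on $a_n$ is needed for the densities of \cite{BC,BBC}. The loss of independence reported in \cite{BBC} for fast sequences concerns the conditional density at fixed points; it does not occur in variation norm.
\end{rem}

\begin{ex}
Let $p(x)=c\exp(-x^2/2+q(x)\cos2\pi x)$ on $[0,\infty)$, where $q$ is smooth, $q\to\infty$ and $q'\to0$. As $t\to\infty$ through the integers, the tilted law of $X-t$ converges, with its variance, to a nondegenerate law on $\mathbb Z$. By Fatou's lemma (U) fails. So, however slowly $q$ grows, $K(P_{n,a},\Pi^a)$ is unbounded as $a\to\infty$ for every $n\ge2$.
\end{ex}

\subsection{From log-concavity to the Gibbs principle}

\emph{Proof of (i)$\Rightarrow$(vii).} Extend $G$ to the left along a tangent line. Since $p_N$ is bounded, we get $p_N\le Ce^{-G}$ on $[0,\infty)$ and $p_N\ge ce^{-G}$ on some $[x_1,\infty)$. Let $q_t$ be the probability density on $[0,\infty)$ proportional to $e^{tx-G(x)}$. Its mass on $[x_1,\infty)$ increases with $t$. Hence $\phi(t)^N\ge c\int_0^\infty e^{tx-G(x)}dx$ for $0\le t<t^+$, and so $f_N^a\le Cq_{t(a)}$.

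Let $\sigma$ be the standard deviation of $q_{t(a)}$. Being log-concave, this density is at most $1/\sigma$, and its third absolute central moment is at most $C\sigma^3$; see \cite[Section 5]{LV}. The bound $f_N^a\le C/\sigma$ forces $s(a)\ge c\sigma$. The bound $f_N^a\le Cq_{t(a)}$ gives $s(a)\le C\sigma$ and $\EE^a|S_1^N-Na|^3\le C\sigma^3$. This proves (S). Moreover $s(a)f_N^a\le C$, so $\int|\chi_a|^{2N}\le C$ by Plancherel's theorem. \qed

\medskip
\emph{Proof that (vii) implies (vi) and (iv).} Statement (vi) is (\ref{e1}) at $u=0$. For $k\le n/2$ and $n$ large, (\ref{ratio}) and (\ref{e1}) give
\[
|r^k_{n,a}(X_1,\dots,X_k)-1|\le C(k+T_k^2)/n .
\]
By Lemma \ref{geo}(c), $\EE^aT_k^4\le Ck^2$. The relative entropy is at most $\EE^a(r^k_{n,a}-1)^2$, and (iv) follows. \qed

\medskip
Clearly (iv) implies (ii). If $\limsup_aK(P_{n,a},\Pi^a)$ were infinite for every $n\ge2$, we could choose $a_n\ge n$ contradicting (ii). Hence (ii) implies (iii).

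\subsection{From the Gibbs principle to saddlepoint bounds}

For $j\ge2$, the following event says that removing the last summand is an unexceptional step:
\[
A_j(M):=\big(\,r_{j,\bar X_j}(X_j)\le M\ \text{ and }\ \rho(\bar X_{j-1},\bar X_j)\le M\,\big).
\]
Put
\[
\tau_j:=\lim_{M\to\infty}\limsup_{a\to\infty}P\big(A_j(M)^c\mid\bar X_j=a\big).
\]

\begin{prop}\label{key}
Assume (D) and (S). If $\prod_{j=k+1}^{2k}(1-\tau_j)>1/2$ for some $k\ge2$, then $h_{2k}\asymp1$ on a half line.
\end{prop}

\begin{proof}
\emph{Step 1: one half of the sample.} Condition on $(\bar X_{2k}=a)$ and reveal $X_{2k},X_{2k-1},\dots,X_{k+1}$ in turn. Given the summands already revealed, $X_j$ has law $P_{j,\bar X_j}$. As long as the events $A_j(M)$ occur, the current level stays within distance $kM$ of $a$, and so it is large. Hence there are $M$ and $\delta>0$ such that, for all large $a$, the events $A_{2k}(M),\dots,A_{k+1}(M)$ all occur with conditional probability at least $1/2+\delta$.

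On $A_j(M)$, formulas (\ref{ratio}) and (\ref{fh}) with Lemma \ref{geo}(a) give $h_{j-1}(\bar X_{j-1})\le Ch_j(\bar X_j)$. On the intersection we thus have $h_k(\bar X_k)\le Ch_{2k}(a)$. Put $L:=f^a_{2k}(2ka)=h_{2k}(a)/s(a)$. By (\ref{fh}) again, there is $C_1$ such that the set
\[
B:=\{y:\ \rho(y/k,a)\le kM,\ \ f_k^a(y)\le C_1L\}
\]
satisfies $P(S_1^k\in B\mid\bar X_{2k}=a)\ge1/2+\delta$.

\emph{Step 2: both halves.} The conditional density of $S_1^k$ is
\[
y\mapsto f_k^a(y)\,f_k^a(2ka-y)/L .
\]
It is symmetric about $ka$, so it gives mass at least $2\delta$ to $B\cap(2ka-B)$. It gives mass at most $\delta$ to $\{f_k^a\le\delta L\}$. On $2ka-B$ it is at most $C_1f_k^a(y)$. Consequently
\[
\PP^a\big(S_1^k\in B,\ f_k^a(S_1^k)>\delta L\big)\ge\delta/C_1 .
\]
On this event $h_k(\bar X_k)\asymp h_{2k}(a)$, by (\ref{fh}) and Lemma \ref{geo}(a). Define $W:=\log h_k(\bar X_k)$, with $W:=-\infty$ if $\bar X_k<a_0$. This random variable does not depend on $a$. We have found $C_2$ such that, for all large $a$,
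\begin{equation}\label{pop}
\PP^a\big(|W-\log h_{2k}(a)|\le C_2\big)\ge\delta/C_1 .
\end{equation}

\emph{Step 3: intermediate values.} By Lemma \ref{geo}(d), fix $R$ such that the interval $J_a:=\{b:\rho(a,b)\le R\}$ satisfies $\PP^a(\bar X_{2k}\in J_a)\ge1/2$ for large $a$. For $b\in J_a$, the relative entropy of $(\Pi^b)^{\otimes k}$ with respect to $(\Pi^a)^{\otimes k}$ is at most $kC_R$. Applying (\ref{pop}) at level $b$, and then (\ref{ent}), we obtain $c_1>0$ with
\[
\PP^a\big(|W-\log h_{2k}(b)|\le C_2\big)\ge c_1\qquad\text{for all }b\in J_a .
\]
The function $\log h_{2k}$ is continuous on $J_a$, so its range is an interval $V_a$. By Fubini's theorem,
\[
c_1|V_a|\le\int_{\mathbb R}\PP^a(|W-w|\le C_2)\,dw\le2C_2 .
\]
Therefore $h_{2k}(b)\asymp h_{2k}(a)$ on $J_a$. Since $\int_{J_a}db/s(b)=2R$,
\[
\PP^a(\bar X_{2k}\in J_a)=2k\int_{J_a}e^{-2kD(b,a)}h_{2k}(b)\,\frac{db}{s(b)}\asymp h_{2k}(a).
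\]
The left side lies in $[1/2,1]$, which proves the claim.
\end{proof}

\emph{Proof of (iii)$\Rightarrow$(v).} Given $(\bar X_n=a)$, some summand is at least $a$ and some summand is at most $a$. By exchangeability,
\begin{equation}\label{oneovern}
P_{n,a}[a,\infty)\ge1/n,\qquad P_{n,a}[0,a]\ge1/n .
\end{equation}
Contiguity and Lemma \ref{bal} yield (S). We now show that $\tau_j=0$ for every $j\ge n$; Proposition \ref{key} with $k=n$ then gives (v).

Fix $j\ge n$ and $\varepsilon>0$. By contiguity and Lemma \ref{geo}(d), there is $R$ with $P_{n,b}\{x:\rho(x,b)>R\}\le\varepsilon$ for all large $b$. Condition on $(\bar X_j=a)$ with $a$ large. In any group of $n$ summands, given the mean $b$ of the group, each member has law $P_{n,b}$. So, outside an event of probability at most $\varepsilon':=n\binom jn\varepsilon$, every group with mean at least $a/n$ has all its members within distance $R$ of that mean. The summands are nonnegative, so every group containing the largest one has mean at least $a/n$. All summands are then within distance $2R$ of the largest. The interval they span contains $a$, $\bar X_{j-1}$ and $\bar X_n$. Hence, with probability at least $1-\varepsilon'$,
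\[
\rho(\bar X_{j-1},a)\le2R\quad\text{and}\quad\rho(\bar X_n,a)\le2R .
\]

Let $B:=\{r_{j,a}>M\}$, so that $\Pi^a(B)\le1/M$. By (\ref{ent}), $\Pi^b(B)\le(C_{2R}+\log2)/\log M$ whenever $\rho(a,b)\le2R$. For $M$ large, contiguity gives $P_{n,b}(B)\le\varepsilon$ for these $b$. Conditioning on $\bar X_n$, we get $P_{j,a}(B)\le\varepsilon+\varepsilon'$. Thus $\tau_j\le\varepsilon+2\varepsilon'$, and $\varepsilon$ is arbitrary. \qed

\subsection{From saddlepoint bounds to log-concavity}

\emph{Proof of (v)$\Rightarrow$(vii).} Suppose that $h_n\asymp1$ on $[a_1,\infty)$. We first prove (S). Let $a$ be large, let $0<\eta<1$, and take $b>a$ with $\rho(a,b)=\eta$. If $\PP^b(\bar X_n\le a)\ge1/2$, Chernoff's inequality gives $e^{-nD(x,b)}\ge1/2$ for $x\in[a,b]$. Integrating (\ref{fh}) over $[a,b]$ then yields
\[
\PP^b(\bar X_n\ge a)\ge c\eta ,
\]
with $c\le1/2$ independent of $\eta$. In the opposite case this bound is trivial. By (\ref{hell}),
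\[
\sqrt{\PP^a(\bar X_n\ge a)}\ge\sqrt{c\eta}-\tfrac12\sqrt n\,\eta ,
\]
which is a positive constant once $\eta$ is fixed small enough. The same argument with $b<a$ bounds $\PP^a(\bar X_n\le a)$ from below. Lemma \ref{bal} gives (S).

Now (\ref{fh}) and Lemma \ref{geo}(b) give, for $a,b\ge a_1$,
\[
s(a)f_n^a(nb)\le Ce^{\kappa^2D(b,a)} .
\]
This extends to $b<a_1$. Indeed $p_n$ is bounded and $t(a)\ge0$, so $f_n^a(nb)\le Cf_n^a(na_1)$, while $D(b,a)\ge D(a_1,a)$. Let $v$ be the density of $T_n$ under $\PP^a$, and let $\varepsilon:=1/(2\kappa^2)$. By (\ref{cher}),
\[
\int v^{1+\varepsilon}=\EE^a\big[(s(a)f_n^a(S_1^n))^\varepsilon\big]\le C\,\EE^ae^{D(\bar X_n,a)/2}\le C .
\]
The Hausdorff--Young inequality bounds $\int|\chi_a|^{n(1+1/\varepsilon)}$, and (U) follows. \qed

\medskip
\emph{Proof of (vii)$\Rightarrow$(i).} We know that (vii) implies (vi). So, for every large $n$, $p_n(na)\asymp\exp(-nI(a)-\log s(a))$ on a half line. The function $\log s$ is $\kappa$-Lipschitz for $\rho$, and Lemma \ref{geo}(e) applies. This completes the proof of Theorem \ref{main}. \qed

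\begin{rem}
The blow-up of $\phi$ in (H) cannot be replaced by steepness. For the inverse Gaussian law the saddlepoint formula is exact \cite{Da2}, yet every convolution power behaves like $e^{-t^+x}x^{-3/2}$, which is not nearly log-concave.
\end{rem}

\subsection{A converse in variation norm}

Put $\Delta_n:=\limsup_{a\to\infty}\|P_{n,a}-\Pi^a\|$.

\begin{thm}\label{tv}
Assume (H) and (D).
\begin{itemize}
\item[(a)] If $\limsup_nn\Delta_n<1$, then the statements of Theorem \ref{main} hold.
\item[(b)] If these statements hold, then $\Delta_n=O(1/n)$. If in addition $\gamma(a)\to0$, then $n\Delta_n\to(2\pi e)^{-1/2}$.
\item[(c)] There is a density satisfying (H) and (D) for which these statements fail and $\Delta_n=1/n$ for all $n\ge2$.
\end{itemize}
\end{thm}

Thus when $\gamma\to0$, as in \cite{BC}, there is a gap. Either (\ref{LC}) holds and $n\Delta_n\to0.2419\dots$, or it fails and $\limsup n\Delta_n\ge1$. We do not characterize convergence in variation norm without a rate.

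\begin{proof}
(a) Choose $n$ with $\Delta_n<1/n$. By (\ref{oneovern}) and Lemma \ref{bal}, (S) holds. The set
\[
B:=\{r_{j,a}>M\}\cup\{x:|x-a|>(j-1)s(a)/(2\kappa)\}
\]
satisfies $\Pi^a(B)\le1/M+4\kappa^2/(j-1)^2$. Given $(\bar X_j=a)$ we have $\bar X_{j-1}-a=(a-X_j)/(j-1)$. By Lemma \ref{geo}(c), $X_j\notin B$ implies $A_j(M)$ when $M\ge1$. Hence
\[
\tau_j\le\Delta_j+4\kappa^2/(j-1)^2<1/j
\]
for all large $j$. Since $\prod_{j=k+1}^{2k}(1-1/j)=1/2$, Proposition \ref{key} applies for large $k$ and gives (v).

(b) The first claim follows from (iv). By (\ref{ratio}) and (\ref{e2}), uniformly in large $a$,
\[
n\|P_{n,a}-\Pi^a\|=\tfrac14\,\EE^a\big|1-T_1^2+\gamma(a)T_1\big|+O(n^{-1/2}).
\]
If $\gamma\to0$, then $s(b)/s(a)\to1$ uniformly for $\rho(a,b)\le1$. So $\log\EE^ae^{\lambda T_1}\to\lambda^2/2$ near $\lambda=0$, and $T_1$ converges, with its moments, to a standard normal variable $Z$. Finally $E|1-Z^2|=4(2\pi e)^{-1/2}$.

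(c) Take $p(x)=ce^{-x}/x$ on $[1,\infty)$, for which $t^+=1$. With $v:=1/(1-t(a))$,
\[
\pi^a(x)=\frac{e^{-x/v}}{x(\log v+O(1))},\qquad a\sim\frac v{\log v},\qquad\gamma(a)\sim2\sqrt{\log v}.
\]
So (S) fails. Also $\|\Pi^a-\nu_a\|\to0$, where $\nu_a$ has density $1/(x\log a)$ on $[1,a]$. Induction on $n$, splitting the convolution integral at $\varepsilon y$ and $(1-\varepsilon)y$, gives $p_n(y)\sim nc^ne^{-y}(\log y)^{n-1}/y$. Hence, uniformly on $[1,a]$, the density of $P_{n,a}$ is equivalent to
\[
\frac{n-1}n\cdot\frac{na}{na-x}\cdot\frac1{x\log a}.
\]
Thus $P_{n,a}\ge(1-1/n-o(1))\nu_a$, and $\Delta_n\le1/n$. The reverse inequality follows from (\ref{oneovern}).
\end{proof}

\subsection{Other conditioning events}

Let the $X_i$ take values in $\mathbb R^d$, and condition on $f(X_1)+\dots+f(X_n)=na$, where $f(X_1)$ satisfies (H) and (D). Tilt the law of $X_1$ by $e^{tf}$. The density of the conditional law with respect to the tilted product is (\ref{ratio}), computed for $f(X_1)$ and evaluated at the $f(x_i)$. Relative entropy, variation distance and contiguity are therefore those of the variables $f(X_i)$. Theorems \ref{main} and \ref{tv} hold with $p$ the density of $f(X_1)$.

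\section{The Gibbs principle under extreme exceedances}

In this section no density is needed, but (S) becomes a hypothesis. Let $\bar F_n(y):=P(S_1^n\ge y)$, and let $Q^k_{n,a}$ be the law of $(X_1,\dots,X_k)$ given $(\bar X_n\ge a)$, with $Q_{n,a}:=Q^1_{n,a}$.

\begin{thm}\label{exc}
Assume (H) and (S). The following statements are equivalent.
\begin{itemize}
\item[(i)] $\bar F_N$ is nearly log-concave for some $N\ge1$.
\item[(ii)] $K(Q_{n,a_n},\Pi^{a_n})\to0$ for every sequence $a_n\to\infty$.
\item[(iii)] There are $C,n_0,a_1$ such that $K(Q^k_{n,a},(\Pi^a)^{\otimes k})\le Ck(\log n)/n$ for $n\ge n_0$, $k\le n/2$ and $a\ge a_1$.
\end{itemize}
\end{thm}

The tail integral of a log-concave function is log-concave, so these statements hold whenever those of Theorem \ref{main} do.

The role of $f_n^a$ is now played by the continuous positive function
\[
g_n^a(y):=t(a)\,e^{t(a)y}\,\bar F_n(y)/\phi(t(a))^n,\qquad y\in\mathbb R .
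\]
It is the density under $\PP^a$ of $S_1^n-\mathcal E/t(a)$, where $\mathcal E$ is an independent standard exponential variable. The density of $Q^k_{n,a}$ with respect to $(\Pi^a)^{\otimes k}$ is (\ref{ratio}) with $g$ in place of $f$. By Lemma \ref{geo}(c) and the Berry--Esseen theorem, as $n\to\infty$ and uniformly in large $a$,
\begin{equation}\label{clt}
\frac{S_1^n-\mathcal E/t(a)-na}{s(a)\sqrt n}\ \Longrightarrow\ N(0,1).
\end{equation}
The derivative of $\log t$ with respect to $\rho$-length is $1/(ts)$, so $\log t$ is Lipschitz for $\rho$ at high levels. With Lemma \ref{geo}(a) this shows that, for fixed $j$ and $R$ and large $a$,
\begin{equation}\label{comp}
\frac{g_j^b(y)}{g_j^a(y)}=\frac{t(b)}{t(a)}\,e^{(t(b)-t(a))(y-jb)+jD(b,a)}\asymp1
\end{equation}
whenever $\rho(a,b)\le R$ and $|y-jb|\le Rs(a)$.

\begin{proof}[Proof of Theorem \ref{exc}]
\emph{(i)$\Rightarrow$(iii).} On the whole line, $\bar F_N$ is within a constant factor of a log-concave survival function. Laws with a log-concave survival function are closed under convolution \cite{BMP}, and comparability of tails is preserved by convolution. So we may replace $N$ by any of its multiples. Then $g_N^a$ is within a constant factor of a log-concave probability density. The standard deviation of that density is at least $cs(a)$, whence $s(a)g_N^a\le C$.

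By the Berry--Esseen theorem there is $u_0$ such that $\PP^a(|T_j|\le u_0)\ge c/\sqrt j$ for all large $j$ and $a$. Take $N\ge u_0^2$ large. By (\ref{clt}), the function $u\mapsto s(a)g_N^a(Na+s(a)u)$ is at least $1/(10\sqrt N)$ at some point of $[\sqrt N,2\sqrt N]$ and at some point of $[-2\sqrt N,-\sqrt N]$. Being comparable to a log-concave function, it is at least $c$ on $[-u_0,u_0]$. Therefore
\[
s(a)g_n^a(na)=s(a)\,\EE^ag_N^a(na-S_1^{n-N})\ge c/\sqrt n .
\]
So the density of $Q^{n-N}_{n,a}$ with respect to the tilted product is at most $C\sqrt n$. As in \cite{Cs}, superadditivity of relative entropy over disjoint blocks gives
\[
\lfloor(n-N)/k\rfloor\,K\big(Q^k_{n,a},(\Pi^a)^{\otimes k}\big)\le\log(C\sqrt n).
\]
This proves (iii), which clearly implies (ii).

\emph{(ii)$\Rightarrow$(i).} We follow the three steps of Proposition \ref{key}.

\emph{Step 1.} A diagonal argument shows that $\limsup_aK(Q_{j,a},\Pi^a)\to0$ as $j\to\infty$. Let $B_{j,a}:=\{x:|x-a|>(j-1)s(a)/(2\kappa)\}$. By Lemma \ref{geo}(c), $\Pi^a(B_{j,a})\le Ce^{-2cj}$ for some $c>0$. The variational inequality for relative entropy, applied to $cj1_{B_{j,a}}$, gives
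\[
cj\,Q_{j,a}(B_{j,a})\le K(Q_{j,a},\Pi^a)+Ce^{-cj}.
\]
Hence $\limsup_aQ_{j,a}(B_{j,a})=o(1/j)$. By (\ref{ent}), for large $j$ and then large $a$, the density $dQ_{j,a}/d\Pi^a$ exceeds $M$ with $Q_{j,a}$-probability at most $C/\log M$.

Fix a large $k$, then a large $M$. Condition on $(\bar X_{2k}\ge b)$ with $b$ large, and put
\[
Y:=S_1^k,\qquad Y':=S_1^{2k}-Y,\qquad b_j:=(2kb-X_{j+1}-\dots-X_{2k})/j .
\]
Given $X_{j+1},\dots,X_{2k}$, the summand $X_j$ has law $Q_{j,b_j}$, and $b_{j-1}-b_j=(b_j-X_j)/(j-1)$. So, with probability at least $0.9$, for all $k<j\le2k$,
\[
\rho(b_{j-1},b_j)\le1\quad\text{and}\quad g_{j-1}^{b_j}((j-1)b_{j-1})\le Mg_j^{b_j}(jb_j).
\]
Each of $Y$ and $Y'$ has density $\ell(y):=g_k^b(2kb-y)/g_{2k}^b(2kb)$ with respect to its law under $\PP^b$. Note that $kb_k=2kb-Y'$. Multiplying the last inequalities and using (\ref{comp}), we find $C_1$ such that, with probability at least $0.9$,
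\begin{equation}\label{ev1}
\rho(b_k,b)\le k\quad\text{and}\quad\ell(Y')\le C_1 .
\end{equation}

\emph{Step 2.} Fix a large $a$. Put $\psi:=\log g_{2k}^a$ and $J:=\{y:|y-2ka|\le ks(a)/\kappa\}$. Call a point $y\in J$ \emph{descending} if $\bar F_{2k}(y+3/t(a))\le e^{-3}\bar F_{2k}(y)$. Let $y=2kb$ be descending; then $\rho(a,b)\le1$. Under the conditioning of Step 1, each of the events
\[
\ell(Y)\le C_1,\qquad\ell(Y')\ge0.1,\qquad\bar F_k(Y)\ge0.1\,\bar F_k(kb_k),\qquad0\le Y-kb_k\le3/t(a)
\]
has probability at least $0.9$. The first holds by symmetry, and the second because $\ell$ is a density. For the third, $\bar F_k(Y)/\bar F_k(kb_k)$ is uniform on $(0,1)$ given $Y'$. The fourth holds because $y$ is descending.

With probability at least $1/2$, these four events and (\ref{ev1}) occur together. Then $|Y-kb|\le Cs(a)$ and
\[
g_k^b(Y)\asymp g_k^b(kb_k)\asymp g_{2k}^b(y).
\]
By (\ref{comp}), the variable $W:=\log g_k^a(S_1^k)$ then satisfies $|W-\psi(y)|\le C_2$. Since also $\ell(Y)\le C_1$, this inequality has $\PP^b$-probability at least $1/(2C_1)$. By (\ref{ent}),
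\begin{equation}\label{pop2}
\PP^a\big(|W-\psi(y)|\le C_2\big)\ge c\qquad\text{for every descending }y .
\end{equation}

\emph{Step 3.} Let $y_1<y_2$ lie in $J$, and suppose $\psi(y_2)+3\le w\le\psi(y_1)$. Let $y$ be the last point of $[y_1,y_2]$ at which $\psi=w$. We claim that $y$ is descending. If $y+3/t(a)\le y_2$, this is the inequality $\psi(y+3/t(a))\le\psi(y)$. Otherwise
\[
\bar F_{2k}(y+3/t(a))\le\bar F_{2k}(y_2)\le e^{\psi(y_2)-\psi(y)}\bar F_{2k}(y)\le e^{-3}\bar F_{2k}(y).
\]
Integrating (\ref{pop2}) over these values $w$ gives $\psi(y_1)\le\psi(y_2)+C$.

Thus $g_{2k}^a\ge cg_{2k}^a(2ka)$ on the right half of $J$, and $g_{2k}^a\le Cg_{2k}^a(2ka)$ on the left half. The integral of $g_{2k}^a$ over the right half is at most $1$. Over the left half it is at least $1/4$, by (\ref{clt}) and because $k$ is large. Hence $s(a)g_{2k}^a(2ka)\asymp1$, that is,
\[
\bar F_{2k}(2ka)\asymp\exp\big(-2kI(a)-\log(t(a)s(a))\big).
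\]
This holds on a half line for every large $k$, and $\log(ts)$ is Lipschitz for $\rho$. Lemma \ref{geo}(e) gives (i).
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{geo}}

In terms of $\rho$-length we have $|dx|=s\,d\rho$, $|dt|=d\rho/s$ and $|d\log s|\le\kappa\,d\rho$. Together with $D(b,a)\le(b-a)(t(b)-t(a))$, this gives (a). It also gives
\begin{equation}\label{ts}
|t(x)-t(a)|\,s(x)\ge\int_0^{\rho(a,x)}e^{-\kappa u}du=\frac{1-e^{-\kappa\rho(a,x)}}\kappa .
\end{equation}
Integrating in $x$ with respect to $\rho$-length, we get
\begin{equation}\label{Drho}
D(b,a)\ge\rho(a,b)/\kappa-1/\kappa^2 .
\end{equation}
Since $s(a)/s(b)\le e^{\kappa\rho(a,b)}$, (b) follows.

For (c), the bound on $ts$ is (\ref{ts}) with base point $a_0$, where $t=0$. The parameters $t(b)$ with $\rho(a,b)\le1$ cover the interval of centre $t(a)$ and radius $c/s(a)$. On it $(\log\phi)''\le Cs^2(a)$, so $\EE^ae^{\pm cT_1}\le C$. If $|b-a|\le s(a)/(2\kappa)$, then $s\ge s(a)/2$ between $a$ and $\max(b,a_0)$. This segment has $\rho$-length at most $1/\kappa$, and for large $a$ it cannot reach $a_0$.

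Statement (d) follows from (\ref{cher}) and (\ref{Drho}), using $D(x,a)\ge D(a_0,a)\to\infty$ for $x<a_0$.

For (e), write $\psi(a)=\Psi(\rho(a_0,a))$ with $\Psi$ Lipschitz. Convolving $\Psi$ with a smooth compactly supported kernel gives $\tilde\Psi$ such that $\tilde\Psi-\Psi$, $\tilde\Psi'$ and $\tilde\Psi''$ are bounded on a half line. The second derivative of $nI(a)+\tilde\Psi(\rho(a_0,a))$ is $(n+\tilde\Psi''-s'\tilde\Psi')/s^2$, which is positive for large $n$. \qed

\subsection{Proof of Lemma \ref{edge}}

We check that the classical proof \cite[Section XVI.2]{Fe} is uniform in $a$. Under (U), $T_N$ has variance $N$ and a density bounded by $C$. Fix $\delta>0$. For $|\xi|\ge\delta$ and any real $\vartheta$, the set
\[
\{x:\ |x|\le2\sqrt N,\ \cos(\xi x-\vartheta)>1-\varepsilon\}
\]
has Lebesgue measure at most $C_\delta\sqrt\varepsilon$. For small $\varepsilon$, therefore, $\cos(\xi T_N-\vartheta)\le1-\varepsilon$ with probability at least $1/2$. Hence $|\chi_a(\xi)|\le\theta<1$ for $|\xi|\ge\delta$, with $\theta$ independent of $a$. In the Fourier inversion formula for the density of $T_n/\sqrt n$, the range $|\xi|\ge\delta\sqrt n$ thus contributes at most $C\sqrt n\,\theta^{n-N}$.

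All moments of $T_1$ are bounded, by Lemma \ref{geo}(c). So for small $\delta$ the Taylor expansion of $\log\chi_a$ to fourth order on $[-\delta,\delta]$ has remainder $O(|\xi|^5)$, uniformly in $a$. Let $\gamma_4$ be the fourth cumulant of $T_1$ and $H_j$ the Hermite polynomials. Inversion shows that the left side of (\ref{e1}) equals
\[
e^{-x^2/2}\Big(1+\frac{\gamma H_3(x)}{6\sqrt n}+\frac{3\gamma_4H_4(x)+\gamma^2H_6(x)}{72n}\Big)+O(n^{-3/2}),\qquad x=\frac u{\sqrt n},
\]
uniformly in $x$ and in large $a$. The functions $e^{-x^2/2}H_j(x)$ have bounded derivatives of all orders. Expanding them at $0$ gives (\ref{e1}) and (\ref{e2}), with $\beta=\gamma_4/4-5\gamma^2/12$. \qed

\begin{thebibliography}{99}

\bibitem{BMP} R.~E. Barlow, A.~W. Marshall and F. Proschan, Properties of probability distributions with monotone hazard rate, \emph{Ann. Math. Statist.} 34 (1963), 375--389.

\bibitem{BBC} M. Biret, M. Broniatowski and Z. Cao, A Gibbs conditional theorem under extreme deviation, arXiv:1610.04052.

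\bibitem{BC} M. Broniatowski and Z. Cao, Light tails: Gibbs conditional principle under extreme deviation, arXiv:1305.3482.

\bibitem{CF} E. Cator and P.~A. Ferrari, Gibbs conditioning principle for log-concave independent random variables, arXiv:2512.24910.

\bibitem{Cs} I. Csisz\'ar, Sanov property, generalized $I$-projection and a conditional limit theorem, \emph{Ann. Probab.} 12 (1984), 768--793.

\bibitem{Da} H.~E. Daniels, Saddlepoint approximations in statistics, \emph{Ann. Math. Statist.} 25 (1954), 631--650.

\bibitem{Da2} H.~E. Daniels, Exact saddlepoint approximations, \emph{Biometrika} 67 (1980), 59--63.

\bibitem{DF} P. Diaconis and D.~A. Freedman, Conditional limit theorems for exponential families and finite versions of de Finetti's theorem, \emph{J. Theoret. Probab.} 1 (1988), 381--410.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

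\bibitem{Je} J.~L. Jensen, \emph{Saddlepoint Approximations}, Oxford University Press, 1995.

\bibitem{Ka} A. Katsevich, Saddlepoint approximation and central limit theorem for densities in high dimensions, arXiv:2510.21545.

\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{NN} Yu. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\end{thebibliography}

\end{document}
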